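\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\sr}{\mathrm{sr}}

\begin{document}

\title{Disjunctions of Moore Sentences in Epistemic and Dynamic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Disjunctions of Moore Sentences}
\institute{}
\maketitle

\begin{abstract}
We define the Moore number of a formula as the least $k$ such that it is equivalent to a disjunction of $k$ unknowable formulas, that is, of $k$ Moore sentences $\chi\land\lnot\Box\chi$ with $\chi$ arbitrary. For a single agent and any class of frames, a finite Moore number is at most three. The largest finite value is three in K, KD, and T, and two in the other standard classes, including KD45 and S5. Our main result characterizes the disjunctions of two Moore sentences in K, KD, and T in terms of always informativeness. In these three classes, deciding whether the Moore number is at most one, two, or three is PSPACE-complete, NEXPTIME-complete, and coNP-complete, respectively. For $n$ agents and disjuncts unknowable to all of them, the largest finite value is $n+1$ in K4, S4, KD45, and S5. Finally, we count self-refuting disjuncts for a single agent. The largest finite value is then three in S5, while the finite values are unbounded in T and S4.
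\end{abstract}

\section{Introduction}
Yamada~\cite{yamada} calls a formula $\varphi$ \emph{unknowable} if $\varphi\land\Box\varphi$ is unsatisfiable, and shows that the unknowable formulas are the fixed points of the Moore function $f(\varphi)=\varphi\land\lnot\Box\varphi$. So each of them has a single Moore sentence as its source. The same paper observes that $f(p)\lor f(q)$ can be believed, and hence known, in KD45 and S5. An agent may thus know that one of several cases obtains although she could not know any one of them. This suggests a question: \emph{which formulas can be split into unknowable cases, and how many cases does it take?} We call the least number of cases the \emph{Moore number} $m(\varphi)$.

Earlier work treats one source at a time. Holliday \& Icard~\cite{holliday} trace self-refutation under public announcement to Moorean phenomena. The characterizations in~\cite{yamada} describe the condition $m(\varphi)\le1$ and, in S5, identify it with always informativeness. The later papers~\cite{yamadaeventual,yamadaoperators} relate always informativeness to a common knowledge version of the Moore function. To our knowledge, the number of sources has not been studied.

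One might expect $f(p_1)\lor\cdots\lor f(p_r)$ to need more cases as $r$ grows. In fact, for a single agent, any finite disjunction of Moore sentences is equivalent to a disjunction of three (Theorem~\ref{three}). In the standard classes of frames, these disjunctions are exactly the formulas false in all one-state models, and the third disjunct is needed only in K, KD, and T (Theorem~\ref{two}).

Our main result (Theorems~\ref{characterization} and~\ref{complexity}) determines when two disjuncts suffice in K, KD, and T. The definition puts no bound on their modal depth, so even decidability is not evident. Indeed, the question is a unification problem with parameters, and unification in K is undecidable in general~\cite{pawlowski}. We show that, outside an always informative remainder, the two cases can be told apart by subformulas of $\varphi$. The problem turns out to be NEXPTIME-complete, whereas it is PSPACE-complete for one disjunct and coNP-complete for three.

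We then consider $n$ agents and obtain the exact bound $n+1$ in K4, S4, KD45, and S5 (Theorem~\ref{multi}). Finally, we compare unknowable and self-refuting disjuncts for a single agent (Theorem~\ref{dynamic}). In T, S4, and S5 they generate the same formulas, but the numbers of disjuncts differ, in T and S4 by an unbounded amount.

Our proofs view a splitting as a modally definable \emph{weak coloring}, a directed version of the notion of Naor \& Stockmeyer~\cite{naor}. Graph colorings were used in modal logic by Hughes~\cite{hughes}, and modal formulas were identified with local distributed algorithms by Hella et al.~\cite{hella}. Theorem~\ref{three} is a modal relative of Kat\v{e}tov's three-set theorem~\cite{katetov} and its topological version~\cite{blaszczyk}. Its proof adapts the shift-down step of Goldberg, Plotkin \& Shannon~\cite{goldberg}. The lower bound in Theorem~\ref{multi} uses the games of Marks~\cite{marks}, in the form given by Brandt et al.~\cite{brandt}.

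\section{Disjunctions of unknowable formulas in the single agent case}
Formulas are built from a countably infinite set of proposition letters by $\lnot$, $\land$, and $\Box$, with the usual abbreviations. In a model $M=(W,R,V)$, we write $R(w)$ for the set of successors of $w$. Satisfiability, validity, and equivalence are relative to a class of frames $\mathcal K$, and a \emph{state} is a state of some model based on $\mathcal K$.

A class is \emph{standard} if it is defined by some of the conditions of seriality, reflexivity, symmetry, transitivity, and Euclideanness. In particular, K, KD, and T are the classes of all, of serial, and of reflexive frames. A standard class is closed under generated subframes and contains the canonical frame of its logic, so satisfiability in it is compact~\cite{blackburn}.

\begin{definition}
A \emph{Moore sentence} is a formula $f(\chi)=\chi\land\lnot\Box\chi$, where $\chi$ is any formula. The \emph{Moore number} $m(\varphi)$ is the least $k\ge0$ such that $\varphi$ is equivalent to a disjunction of $k$ unknowable formulas. If there is no such $k$, then $m(\varphi)=\infty$.
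\end{definition}

Every Moore sentence is unknowable, since $f(\chi)\land\Box f(\chi)$ implies both $\lnot\Box\chi$ and $\Box\chi$. Every unknowable $\psi$ is equivalent to $f(\psi)$, as observed in~\cite{yamada}. So $m(\varphi)$ also counts Moore sentences. Note also that any formula implying an unknowable formula is unknowable.

\begin{definition}
A map $c$ from states to a finite set is \emph{definable} iff for each value $a$ there is a formula $\chi_a$ true exactly at the states $w$ with $c(w)=a$. A \emph{$k$-coloring of $\varphi$} is a definable map $c$ into a $k$-element set such that every state $w$ satisfying $\varphi\land\Box\varphi$ has a successor $v$ with $c(v)\ne c(w)$.
\end{definition}

Any function of finitely many definable maps is definable. If $c$ is definable, so is $w\mapsto\{c(v):v\in R(w)\}$, because its value is determined by the formulas $\Diamond\chi_a$. The maps we construct below use these two operations a bounded number of times, so they are definable.

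\begin{lemma}\label{coloring}
For $k\ge1$, we have $m(\varphi)\le k$ iff $\varphi$ has a $k$-coloring.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ The formulas $\varphi\land\chi_a$ are unknowable, and their disjunction is equivalent to $\varphi$.

$(\Rightarrow)$ Let $\varphi\equiv\psi_1\lor\cdots\lor\psi_k$ with each $\psi_a$ unknowable, adding disjuncts $\bot$ if necessary. Let $c(w)$ be the least $a$ with $w\models\psi_a$, or $1$ if there is none. If $w\models\varphi\land\Box\varphi$ and $c(w)=a$, then some successor $v$ falsifies $\psi_a$. Since $v\models\varphi$, we have $c(v)\ne a$.\qed
\end{proof}

\begin{theorem}[Three Moore sentences suffice]\label{three}
\begin{enumerate}
\item In any class of frames, if $m(\varphi)$ is finite, then $m(\varphi)\le3$.
\item In a standard class, $m(\varphi)$ is finite iff $\varphi$ is false in every one-state model based on the class.
\end{enumerate}
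\end{theorem}
\begin{proof}
(1) Let $c$ be a coloring of $\varphi$ into $\{1,\ldots,k\}$ with $k\ge4$. It suffices to construct a $(k-1)$-coloring.

Let $g(w)$ be the least color other than $c(w)$ that occurs in $R(w)$. If there is none, let $g(w)$ be the least color other than $c(w)$. Let $h(w)$ be the least value of $g(v)$ for $v\in R(w)$ with $c(v)=g(w)$, or $1$ if there is no such $v$. Define
\[
c'(w)=\begin{cases}
g(w)&\text{if }g(w)\ne k,\\
\min\bigl(\{1,2,3\}\setminus\{c(w),h(w)\}\bigr)&\text{if }g(w)=k.
\end{cases}
\]
Then $c'$ takes values in $\{1,\ldots,k-1\}$. Suppose $w\models\varphi\land\Box\varphi$. There is a $v\in R(w)$ with $c(v)=g(w)$ and $g(v)=h(w)$. Since $g(v)\ne c(v)$, we have $g(v)\ne g(w)$. There are three cases.
\begin{itemize}
\item If neither $g(w)$ nor $g(v)$ is $k$, then $c'(w)=g(w)\ne g(v)=c'(v)$.
\item If $g(w)=k$, then $c'(v)=g(v)=h(w)\ne c'(w)$.
\item If $g(v)=k$, then $c'(w)=g(w)=c(v)\ne c'(v)$.
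\end{itemize}

(2) $(\Rightarrow)$ A one-state model satisfies $\psi\to\Box\psi$ for all $\psi$, so it falsifies every unknowable formula.

$(\Leftarrow)$ Suppose $m(\varphi)=\infty$. Then $\varphi$ implies no finite disjunction $\bigvee_jf(\chi_j)$, since otherwise $\varphi\equiv\bigvee_j(\varphi\land f(\chi_j))$. Hence some state $w$ of the canonical model contains $\varphi$ and all formulas $\chi\to\Box\chi$. Every successor of $w$ includes $w$, and so equals $w$ by maximality. Thus $w$ generates a one-state model of $\varphi$.\qed
\end{proof}

In a one-state model, every truth is known. So in a standard class, any formula that rules out omniscience is a disjunction of three Moore sentences.

\begin{example}\label{triangle}
Let $\mu_r:=f(p_1)\lor\cdots\lor f(p_r)$. Take the directed cycle $1\to2\to3\to1$ with a loop at each state, where $p_j$ is the only letter true at $j$. For $r\ge3$, the formula $\mu_r$ holds everywhere, and a coloring must give the three states different colors. Hence $m(\mu_r)=3$ in K, KD, and T for all $r\ge3$. Similarly, the universal relation on $\{1,2\}$ shows that $m(\mu_2)=2$ in every standard class.
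\end{example}

\subsection{The Moore number in K, KD, and T}
It remains to separate the values two and three. By Lemma~\ref{coloring}, $m(\varphi)\le2$ iff some formula $\chi$ makes
\[
(\varphi\land\Box\varphi)\to\bigl(f(\chi)\lor f(\lnot\chi)\bigr)
\]
valid. This is the unification problem mentioned in the introduction. To solve it, we use a dynamic notion from~\cite{holliday}.

\begin{definition}
Let $M_{|\rho}$ be the restriction of $M$ to the states satisfying $\rho$. A formula $\rho$ is \emph{always informative} iff $M_{|\rho}\ne M$ whenever $\rho$ is true somewhere in $M$. Equivalently, no model makes $\rho$ true at all of its states.
\end{definition}

\begin{theorem}[Two Moore sentences in K, KD, and T]\label{characterization}
Let $\Sigma$ consist of $\varphi$ and all $\beta$ such that $\Box\beta$ is a subformula of $\varphi$. In each of K, KD, and T, the following are equivalent:
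\begin{enumerate}
\item $m(\varphi)\le2$.
\item There are formulas $\alpha_0,\alpha_1$ such that
\begin{enumerate}
\item[(i)] $\alpha_0\land\alpha_1$ is unsatisfiable,
\item[(ii)] $(\varphi\land\Box\varphi\land\alpha_e)\to\Diamond\alpha_{1-e}$ is valid for $e=0,1$, and
\item[(iii)] $\varphi\land\lnot\alpha_0\land\lnot\alpha_1$ is always informative.
\end{enumerate}
\item There are Boolean combinations $\alpha_0,\alpha_1$ of members of $\Sigma$ satisfying (i)--(iii).
\end{enumerate}
\end{theorem}
\begin{proof}
$(3)\Rightarrow(2)$ is trivial.

$(2)\Rightarrow(1)$ Let $\rho$ be the formula in (iii). The set $\{\Box^j\rho:j\ge0\}$ is unsatisfiable, since a state satisfying it would generate a model in which $\rho$ holds everywhere. By compactness, there is a $d$ such that every state reaches a $\lnot\rho$-state in at most $d$ steps. Let $\delta(w)\le d$ be the least number of steps needed from $w$. This map is definable.

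If $\delta(w)=0$, let $c(w)=1$ when $w\models\alpha_1$, and $c(w)=0$ otherwise. If $\delta(w)=j+1$, let
\[
c(w)=1-\min\{c(v):v\in R(w),\ \delta(v)=j\}.
\]
Suppose $w\models\varphi\land\Box\varphi$. If $\delta(w)>0$, then $w$ has a successor of the opposite color by construction. If $\delta(w)=0$, then $w$ satisfies some $\alpha_e$, and by (ii) some successor $v$ satisfies $\alpha_{1-e}$. Then $\delta(v)=0$, and (i) gives $c(w)=e$ and $c(v)=1-e$. So $c$ is a $2$-coloring.

$(1)\Rightarrow(3)$ Let $c$ be a coloring of $\varphi$ into $\{0,1\}$, defined by formulas of modal depth at most $d$. Let $P$ be the set of letters in these formulas and in $\varphi$. Define
\begin{align*}
\tau_0(w)&=\{\beta\in\Sigma:w\models\beta\},\\
\tau_{j+1}(w)&=\bigl(\{p\in P:w\models p\},\ \{\tau_j(v):v\in R(w)\}\bigr).
\end{align*}
The members of $\Sigma$, as well as $\Box\varphi$, are Boolean combinations of letters in $P$ and formulas $\Box\beta$ with $\beta\in\Sigma$. So $\tau_1(w)$ determines $\tau_0(w)$ and the truth value of $\varphi\land\Box\varphi$ at $w$. By induction, $\tau_{j+1}(w)$ determines $\tau_j(w)$ and the truth values at $w$ of all formulas over $P$ of depth at most $j$.

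Call $w$ \emph{$j$-rigid} if every state $u$ with $\tau_j(u)=\tau_j(w)$, in any model based on the class, has $c(u)=c(w)$. Every state is $(d+1)$-rigid, and $j$-rigid states are $(j+1)$-rigid.

\smallskip
\noindent\emph{Claim. If $w\models\varphi\land\Box\varphi$ and $w$ is $(j+1)$-rigid, then $w$ has a $j$-rigid successor of the opposite color.}
\smallskip

Suppose not. Then for each $v\in R(w)$ there is a pointed model $M_v,v'$ with $\tau_j(v')=\tau_j(v)$ and $c(v')=c(w)$. Indeed, if $c(v)=c(w)$ we can take $v$ itself, and otherwise $v$ is not $j$-rigid. Add to the disjoint union of the $M_v$ a new state $w'$ with the same valuation as $w$. Its successors are the states $v'$ and, in the case of T, also $w'$ itself. The resulting model is based on the class, and the old states keep their colors and their values of each $\tau_l$.

We show that $\tau_{j+1}(w')=\tau_{j+1}(w)$. In K and KD this is immediate. In T, we first check by induction that $w$ and $w'$ agree on the subformulas of $\varphi$. For the modal step, $w'\models\Box\beta$ iff $\beta$ holds at $w'$ and at every $v'$. By the inductive hypothesis and $\tau_0(v')=\tau_0(v)$, this holds iff $\beta$ holds at $w$ and at every $v\in R(w)$, that is, iff $w\models\Box\beta$. Hence $\tau_0(w')=\tau_0(w)$. Next, suppose $\tau_l(w')=\tau_l(w)$ with $l\le j$. Since $w\in R(w)$, the map $\tau_l$ takes the same set of values on the successors of $w'$ as on those of $w$. So $\tau_{l+1}(w')=\tau_{l+1}(w)$, as required.

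It follows that $w'\models\varphi\land\Box\varphi$, and $c(w')=c(w)$ by rigidity. But all successors of $w'$ have color $c(w)$, which is impossible for a coloring. This proves the claim.

Whether a state is $0$-rigid of color $e$ depends only on its value of $\tau_0$. So some Boolean combination $\alpha_e$ of members of $\Sigma$ holds exactly at these states. Condition (i) is clear, and (ii) follows from the claim with $j=0$. For (iii), take a model in which $\varphi$ holds everywhere. Starting at any state and applying the claim $d+1$ times, we reach a $0$-rigid state. This state satisfies $\alpha_0\lor\alpha_1$.\qed
\end{proof}

So a disjunction of two Moore sentences has two parts. In the first, an agent who knows $\varphi$ is in one of two opposite cases and considers the other possible. The second is a remainder whose truthful announcement always eliminates some state. Only the remainder can require disjuncts deeper than $\varphi$.

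\begin{example}
Taking $\alpha_0=\alpha_1=\bot$ shows that in K, KD, and T, every always informative formula is a disjunction of two Moore sentences. In S5, one suffices~\cite{holliday,yamada}. Here it does not. The formula $p\land\Diamond\Diamond\lnot p$ is always informative, but it is known at $w$ in the path $w\to v\to u$ with loops and $V(p)=\{w,v\}$.
\end{example}

For the complexity of the Moore number, we use two published results. First, satisfiability in K and in T is PSPACE-complete~\cite{ladner}.\footnote{Satisfiability in KD is also in PSPACE, since a formula $\theta$ of depth $d$ is satisfiable in KD iff $\theta\land\bigwedge_{j<d}\Box^j\Diamond\top$ is satisfiable in K.} Second, the following problem, \emph{oracle-3-satisfiability}, is NEXPTIME-complete~\cite{babai}. The input is a Boolean formula $B(z,b_1,b_2,b_3,t_1,t_2,t_3)$, where $z$ is a string of variables, each $b_l$ is a string of $s$ variables, and each $t_l$ is one variable. The question is whether there is a \emph{solution}, that is, a map $A:\{0,1\}^s\to\{0,1\}$ such that $B(z,b_1,b_2,b_3,A(b_1),A(b_2),A(b_3))$ holds for all values of $z,b_1,b_2,b_3$.

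\begin{lemma}\label{hardness}
From such a $B$ one can compute in polynomial time a formula $\varphi$ of modal depth one such that, in each of K, KD, and T, we have $m(\varphi)\le2$ iff $B$ has a solution.
\end{lemma}
\begin{proof}
Call a tuple of values $C=(z,b_1,b_2,b_3,t_1,t_2,t_3)$ a \emph{clause} if it falsifies $B$. Then $A$ is a solution iff every clause has an $l$ with $A(b_l)\ne t_l$. We use the \emph{labels}
\[
\mathsf{root},\quad\mathsf{relay},\quad\mathsf{cl}(C),\quad\mathsf{lit}_{l,t}(b),\quad\mathsf{var}_t(b),
\]
where $C$ is a clause, $l\in\{1,2,3\}$, $t\in\{0,1\}$, and $b\in\{0,1\}^s$. The part of a label in parentheses is its \emph{data}, and the rest is its \emph{sort}. There are eleven sorts. We draw the following \emph{arrows} between labels:
\begin{gather*}
\mathsf{cl}(C)\rightsquigarrow\mathsf{lit}_{l,t_l}(b_l)\quad(l=1,2,3),\qquad
\mathsf{lit}_{l,t}(b)\rightsquigarrow\mathsf{var}_t(b),\\
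\mathsf{var}_1(b)\rightsquigarrow\mathsf{var}_0(b)\rightsquigarrow\mathsf{relay}\rightsquigarrow\mathsf{root},\qquad
\mathsf{var}_0(b)\rightsquigarrow\mathsf{root}.
\end{gather*}
The arrows form an acyclic graph whose only sink is $\mathsf{root}$.

Take a letter $q_\sigma$ for each sort $\sigma$, and enough data letters $x_1,x_2,\ldots$ to hold a clause. A string $b$ is held in $x_1,\ldots,x_s$, and unused data letters are ignored. Let $\varphi$ be the conjunction of the following statements.
\begin{enumerate}
\item[(a)] The state has a label: exactly one $q_\sigma$ holds, and if it is $q_{\mathsf{cl}}$, then the data falsify $B$.
\item[(b)] For every arrow $\lambda\rightsquigarrow\lambda'$ from the current label $\lambda$, some successor has the sort of $\lambda'$, and all successors of that sort have the data of $\lambda'$.
\item[(c)] $q_{\mathsf{root}}\to\Diamond q_{\mathsf{cl}}$.
\end{enumerate}
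We write (b) as a fixed number of implications
\[
\gamma\to\Diamond q_\sigma\land\bigwedge_{j\le s}\Bigl[\bigl(y_j\to\Box(q_\sigma\to x_j)\bigr)\land\bigl(\lnot y_j\to\Box(q_\sigma\to\lnot x_j)\bigr)\Bigr].
\]
Here $\gamma$ gives the sort of $\lambda$ (and the bit $t_l$, for a clause), $\sigma$ is the sort of $\lambda'$, and $y_1,\ldots,y_s$ are the data letters holding the string to be copied. The big conjunction is omitted when $\sigma$ is $\mathsf{root}$ or $\mathsf{relay}$. So $\varphi$ has polynomial size. Moreover, at a state satisfying $\varphi$, the truth values of all members of $\Sigma$ depend only on the label.

$(\Leftarrow)$ Let $A$ be a solution. Color $\mathsf{root}$ and all unlabeled states with $0$, and color $\mathsf{relay}$ and all $\mathsf{cl}(C)$ with $1$. Color $\mathsf{var}_t(b)$ with $A(b)+t$ and $\mathsf{lit}_{l,t}(b)$ with $1+A(b)+t$, modulo $2$. This map is propositionally definable. Every label other than $\mathsf{root}$ has an arrow to a label of the opposite color. For $\mathsf{cl}(C)$, this is because $A(b_l)\ne t_l$ for some $l$. By (a)--(c), we have a $2$-coloring of $\varphi$.

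$(\Rightarrow)$ If there are no clauses, every $A$ is a solution. Otherwise, for each clause $C$, let $M_C$ be the model whose states are the labels, each with a valuation encoding it. Its relation consists of the arrows, the pair $(\mathsf{root},\mathsf{cl}(C))$, and all loops. This model is based on each of the three classes. The successors of any one state have different sorts, so $\varphi$ holds everywhere in $M_C$.

Take $\alpha_0,\alpha_1$ as in Theorem~\ref{characterization}(3). Say that a label has \emph{mark} $e$ if $\alpha_e$ holds at it in $M_C$. By the observation about $\Sigma$, this does not depend on $C$. By (i), a label has at most one mark, and by (iii), some label is marked. By (ii), a marked label has, in every $M_C$, a successor with the opposite mark. Following arrows, we find that $\mathsf{root}$ is marked. By symmetry, assume that its mark is $0$.

Let $A(b)$ be the mark of $\mathsf{var}_0(b)$, or $0$ if it has none. Take any clause $C$. Applying (ii) at $\mathsf{root}$ in $M_C$ shows that $\mathsf{cl}(C)$ has mark $1$. So some $\mathsf{lit}_{l,t_l}(b_l)$ has mark $0$. Then $\mathsf{var}_{t_l}(b_l)$ has mark $1$, and $\mathsf{var}_0(b_l)$ has mark $1-t_l$. Hence $A(b_l)\ne t_l$, and $A$ is a solution.\qed
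\end{proof}

\begin{theorem}[Complexity of the Moore number]\label{complexity}
In each of K, KD, and T, deciding whether $m(\varphi)\le k$ is
\begin{enumerate}
\item PSPACE-complete for $k=1$,
\item NEXPTIME-complete for $k=2$, already for formulas of modal depth one,
\item coNP-complete for each fixed $k\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We have $m(\varphi)\le1$ iff $\varphi\land\Box\varphi$ is unsatisfiable, so the problem is in PSPACE. For hardness, take a formula $\theta$ and a fresh letter $q$. Obtain $\theta^q$ by recursively replacing each $\Box\chi$ with $\Box(q\to\chi^q)$, and let $\varphi:=\Diamond\Diamond(q\land\theta^q)$.

If $\varphi$ is true somewhere in $M$, then $\theta$ is true somewhere in $M_{|q}$. Conversely, given a model of $\theta$, make $q$ true everywhere and add one $\lnot q$-state related in both directions to all states, itself included. Then $\varphi$ holds everywhere. The new model is serial, and it is reflexive if the old one was. So $\varphi$ is knowable in K, or in KD, iff $\theta$ is satisfiable in K. It is knowable in T iff $\theta$ is satisfiable in T.

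(2) Hardness is Lemma~\ref{hardness}. For membership, guess $\alpha_0,\alpha_1$ in disjunctive normal form over $\Sigma$. Each of (i)--(iii) says that a certain formula $\theta$ is unsatisfiable, or that it is true throughout no model. This $\theta$ has length $2^{O(|\varphi|)}$. However, it has only $O(|\varphi|)$ distinct \emph{atoms}, meaning letters and subformulas beginning with $\Box$. We can therefore use Pratt's elimination procedure~\cite{pratt}, as follows.

Start with all truth assignments to the atoms. In T, keep only those that make $\beta$ true whenever they make $\Box\beta$ true. Say that $a$ \emph{sees} $b$ if $b$ makes $\beta$ true whenever $a$ makes $\Box\beta$ true. Repeatedly delete any $a$ that falsifies some atom $\Box\beta$ but sees no remaining assignment falsifying $\beta$. In KD, also delete any $a$ that sees no remaining assignment.

The survivors, if any, form a model in which each survivor realizes its own assignment. The assignments realized in a given model are never deleted. Hence $\theta$ is satisfiable iff some survivor makes it true. If we start only with assignments making $\theta$ true, then $\theta$ is true throughout some model iff there is a survivor. Both tests take time $2^{O(|\varphi|)}$.

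(3) By Theorem~\ref{three}, $m(\varphi)>k$ iff $\varphi$ has a one-state model in the class. This condition is in NP, and for propositional $\varphi$ it is propositional satisfiability.\qed
\end{proof}

\subsection{The Moore number in KD45, S5, and the other standard classes}
Either kind of introspection removes the need for a third disjunct, and so does symmetry. The proof starts from the familiar greedy construction of a maximal independent set in a graph.

\begin{theorem}[Two Moore sentences suffice]\label{two}
Suppose that each frame in $\mathcal K$ is transitive, symmetric, or Euclidean. If $m(\varphi)$ is finite, then $m(\varphi)\le2$.
\end{theorem}
\begin{proof}
Let $c$ be a coloring of $\varphi$ into $\{1,2,3\}$, and let $U$ consist of the states satisfying $\varphi\land\Box\varphi$. By recursion on $c(w)$, put $w$ in $I$ iff no $v\in R(w)$ with $c(v)<c(w)$ is in $I$. We first show that if $w\in U\cap I$ has a predecessor, then it has a successor outside $I$.

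If the frame is symmetric, take $v\in R(w)$ with $c(v)\ne c(w)$. Each of $v,w$ is a successor of the other, so they are not both in $I$.

If the frame is transitive or Euclidean, then $R(u)\subseteq R(w)$ for all $u\in R(w)$. In the Euclidean case, the predecessor of $w$ gives $wRw$, hence $uRw$, and then $uRx$ implies $wRx$. Choose $u$ of maximal color in the nonempty set $R(w)$. Then $u\in U$, so $u$ has a successor $v\in R(w)$ of a different, hence smaller, color. The states $u$ and $v$ are not both in $I$.

Now let $J=I\setminus\{w\in U:R(w)\subseteq I\}$. By what we have shown, $I$ and $J$ agree on all states that have a predecessor. Take $w\in U$. If $w\in J$, it has a successor outside $I$, hence outside $J$. If $w\notin J$, then either $w\notin I$ or $\varnothing\ne R(w)\subseteq I$. In both cases $w$ has a successor in $I$, hence in $J$. So membership in $J$ is a $2$-coloring of $\varphi$.\qed
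\end{proof}

Together with Example~\ref{triangle}, this settles all standard classes. The largest finite Moore number is three in K, KD, and T, and two in all the others.

\section{Disjunctions of unknowable formulas in the multi-agent case}
Now let $G=\{1,\ldots,n\}$ with $n\ge1$, and give each agent $i\in G$ an operator $\Box_i$ and a relation $R_i$. Following~\cite{yamada}, $\psi$ is \emph{unknowable to $i$} iff $\psi\land\Box_i\psi$ is unsatisfiable. We ask for cases that nobody can know.

\begin{definition}
Let $m_G(\varphi)$ be the least $k$ such that $\varphi$ is equivalent to a disjunction of $k$ formulas, each unknowable to every agent. If there is no such $k$, then $m_G(\varphi)=\infty$.
\end{definition}

The proof of Lemma~\ref{coloring} shows that, for $k\ge1$, we have $m_G(\varphi)\le k$ iff some definable map $c$ into $\{1,\ldots,k\}$ satisfies the following for all $i$ and $w$:
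\begin{equation}\label{star}
\text{if }w\models\varphi\land\Box_i\varphi,\text{ then }c(v)\ne c(w)\text{ for some }v\in R_i(w).\tag{$*$}
\end{equation}
Our lower bound uses a formula expressing that every agent is uncertain about at least one of $p_1,\ldots,p_r$:
\[
\nu_r:=\bigwedge_{i\in G}\bigvee_{j\le r}(\Diamond_ip_j\land\Diamond_i\lnot p_j).
\]

\begin{theorem}[The Moore number for $n$ agents]\label{multi}
In each of K4, S4, KD45, and S5 with $n$ agents:
\begin{enumerate}
\item $m_G(\varphi)$ is finite iff $\varphi$ is false at every state $w$ such that $R_i(w)\subseteq\{w\}$ for some $i$.
\item If $m_G(\varphi)$ is finite, then $m_G(\varphi)\le n+1$.
\item If $2^r\ge n+1$, then $m_G(\nu_r)=n+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If $R_i(w)\subseteq\{w\}$, every formula unknowable to $i$ is false at $w$. Conversely, suppose $\varphi$ is false at all such states. The canonical model argument of Theorem~\ref{three} shows that, for each $i$, $\varphi$ is equivalent to a finite disjunction of formulas unknowable to $i$. Conjoin these $n$ disjunctions and distribute. Each resulting disjunct is unknowable to every agent.

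(2) Let $c$ satisfy \eqref{star}, and let $L_i(w)=\{v\in R_i(w):c(v)<c(w)\}$. Define $c'(w)$ by recursion on $c(w)$. For each $i$ with $L_i(w)\ne\varnothing$, forbid the least value of $c'$ on $L_i(w)$. Let $c'(w)$ be the least element of $\{1,\ldots,n+1\}$ that is not forbidden.

Suppose $w\models\varphi\land\Box_i\varphi$. By \eqref{star}, $R_i(w)$ is nonempty. Choose $u\in R_i(w)$ with $c(u)$ maximal. By transitivity, $R_i(u)\subseteq R_i(w)$ and $u\models\varphi\land\Box_i\varphi$. So $L_i(u)\ne\varnothing$ by \eqref{star}, and some $v\in L_i(u)$ has $c'(v)\ne c'(u)$. Both $u$ and $v$ lie in $R_i(w)$, and one of $c'(u),c'(v)$ differs from $c'(w)$. Hence $c'$ satisfies \eqref{star}.

(3) By (1) and (2), $m_G(\nu_r)\le n+1$. Suppose that a map $c$ into $G$ satisfies \eqref{star} for $\nu_r$ and is defined by formulas of depth at most $d$, where $d\ge1$. We derive a contradiction using finite versions of the games in~\cite{brandt,marks}.

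Consider the tree in which every vertex lies on exactly one $i$-edge for each $i\in G$, and on no other edges. Let the equivalence classes of $R_i$ be the $i$-edges. This is an S5 frame, and it looks the same from every vertex. Fix a set $\Omega$ of $n+1$ valuations of $p_1,\ldots,p_r$, with all other letters false. A \emph{labeling} assigns members of $\Omega$ to the vertices so that adjacent vertices get different labels. Under any labeling, $\nu_r$ holds everywhere. So adjacent vertices get different colors by \eqref{star}. The color of a vertex depends only on the labels within distance $d$ of it.

For $x\in\Omega$ and $i\in G$, the game $\Gamma(x,i)$ starts with a root labeled $x$. In round $l=1,\ldots,d$, player I labels the vertices at distance $l$ from the root that lie beyond its $i$-edge. Then player II labels the other vertices at distance $l$. Each new label must differ from that of its parent. Player II wins iff the root gets color $i$. The game is finite, so one of the players has a winning strategy.

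For fixed $x$, player I cannot win all $n$ games. Otherwise we could use her $n$ strategies together, one on each branch at the root, since in round $l$ each needs only the labels at distances less than $l$. The root would then avoid all $n$ colors. So for each $x$, player II wins some $\Gamma(x,i)$. As $|\Omega|=n+1$, there are $x\ne y$ and $i$ such that II wins both $\Gamma(x,i)$ and $\Gamma(y,i)$.

Label the endpoints $u,v$ of an $i$-edge with $x,y$. This edge divides the tree into a $u$-side and a $v$-side. In round $l$, II's strategy for $\Gamma(x,i)$ labels the vertices on the $u$-side at distance $l$ from $u$. It needs the labels on the $v$-side only up to distance $l-1$ from $v$. The same holds for $\Gamma(y,i)$ with the sides exchanged. So we can run both strategies together for $d$ rounds and extend the result to a labeling. Both $u$ and $v$ then get color $i$, a contradiction.\qed
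\end{proof}

\begin{example}
For two agents in S5, $\nu_2$ says that neither agent knows both whether $p_1$ and whether $p_2$. The four valuations split it into four cases that nobody can know. Three such cases also suffice, but two do not, however many levels of higher-order knowledge they mention.
\end{example}

\section{How many self-refuting formulas does it take?}
We return to a single agent and ask the dynamic version of our question. We work in T, S4, and S5, which are closed under announcements. In these classes, the definition of self-refutation in~\cite{holliday} takes the following form.

\begin{definition}
A formula $\psi$ is \emph{self-refuting} iff, for every model $M$, it is false at every state of $M_{|\psi}$. Let $\sr(\varphi)$ be the least $k$ such that $\varphi$ is equivalent to a disjunction of $k$ self-refuting formulas, or $\infty$ if there is no such $k$.
\end{definition}

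\begin{theorem}[Self-refuting disjuncts]\label{dynamic}
For a single agent:
\begin{enumerate}
\item In T, S4, and S5, $\sr(\varphi)$ is finite iff $m(\varphi)$ is finite.
\item In S5, if $\sr(\varphi)$ is finite, then $\sr(\varphi)\le3$. Moreover, $\sr(\mu_3)=3$.
\item In T and S4, $\sr(\mu_r)$ tends to infinity with $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the set of letters in $\varphi$.

(1) We use Theorem~\ref{three}(2). A self-refuting formula is false in every one-state model. Conversely, suppose $\varphi$ is false in every reflexive one-state model. Let $\pi$ be a conjunction of literals describing a valuation of $P$. After announcing $\varphi\land\pi$, all states agree on $P$. By reflexivity, each is bisimilar over $P$ to a reflexive one-state model, and so falsifies $\varphi$. Thus the finitely many formulas $\varphi\land\pi$ are self-refuting.

(2) In S5, the truth of a formula $\psi$ over $P$ at $w$ depends only on the pair $(S,x)$, where $x$ is the valuation of $P$ at $w$ and $S$ is the set of valuations of $P$ in $R(w)$. Let $\psi(S)$ be the set of $x\in S$ for which $\psi$ holds, with $\psi(\varnothing)=\varnothing$. Each pair $(S,x)$ is described by a formula. So every map that sends each $S$ to a subset of $S$ comes from a formula. Announcing $\psi$ replaces $S$ by $\psi(S)$. Hence $\psi$ is self-refuting iff $\psi(\psi(S))=\varnothing$ for all $S$.

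Suppose $\sr(\varphi)$ is finite, so that $\varphi(S)=\varnothing$ whenever $|S|\le1$. Order the valuations linearly. Let $g(S)$ be $\varphi(S)$ with its least element removed, if it has one. Then $g(S)\subsetneq S$ for nonempty $S$. Let $h(S)$ be the least $j\ge0$ with $g^j(S)=\varnothing$. Define
\[
\psi_2(S)=\varphi(S)\setminus g(S),\qquad
\psi_e(S)=\begin{cases}g(S)&\text{if }h(S)\equiv e\pmod2,\\ \varnothing&\text{otherwise}\end{cases}
\]
for $e=0,1$. Then $\varphi\equiv\psi_0\lor\psi_1\lor\psi_2$. The formula $\psi_2$ is self-refuting because $|\psi_2(S)|\le1$. The formulas $\psi_0,\psi_1$ are self-refuting because $h(g(S))=h(S)-1$ for nonempty $S$.

For the lower bound, let $M$ have the universal relation on $\{1,2,3\}$, with $p_j$ the only letter true at $j$. Then $\mu_3$ holds throughout every submodel with at least two states. Suppose $\mu_3\equiv\psi_0\lor\psi_1$ with both disjuncts self-refuting. One of them, say $\psi_0$, holds at two or more states. Throughout $M_{|\psi_0}$, the formula $\mu_3$ is true and $\psi_0$ is false. So $\psi_1$ is true throughout that model, which contradicts self-refutation.

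(3) Fix $k$ and let $H=2^k$. We show that $\sr(\mu_r)>k$ for all sufficiently large $r$. Suppose $\mu_r\equiv\psi_1\lor\cdots\lor\psi_k$ with each $\psi_e$ self-refuting.

For nonempty $X\subseteq\{1,\ldots,r\}$, let $M_X$ be the S4 model on $X$ in which $aRb$ iff $b\le a$, and $p_a$ is the only letter true at $a$. Then $\mu_r$ holds exactly at the states other than $\min X$. Let
\[
E(X)=\{e:M_X,\max X\models\psi_e\}.
\]
The map $E$ takes at most $2^k$ values. Apply the finite Ramsey theorem successively to subsets of sizes $1,\ldots,H+1$. If $r$ is large enough in terms of $k$, we get a set $Y=\{y_0<\cdots<y_H\}$ such that $E(X)$ depends only on $|X|$ for nonempty $X\subseteq Y$.\footnote{Ramsey's theorem is used in a similar way in~\cite{naor} to make local algorithms order-invariant.}

Let $A_e$ be the set of $l\in\{0,\ldots,H\}$ such that $e\in E(X)$ for the sets $X\subseteq Y$ of size $l+1$. Truth is preserved in generated submodels. So for any nonempty $Z\subseteq Y$, the formula $\psi_e$ holds at a state of $M_Z$ iff the number of states strictly below it belongs to $A_e$. In particular, $\bigcup_eA_e=\{1,\ldots,H\}$.

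If $A_e$ is nonempty, announcing $\psi_e$ in $M_Y$ yields $M_Z$ with $Z=\{y_l:l\in A_e\}$. Since $\psi_e$ is false throughout $M_Z$, none of $0,\ldots,|A_e|-1$ belongs to $A_e$. Thus
\[
|A_e|\le\min A_e.
\]
List the nonempty sets $A_e$ in order of their least elements. We show by induction that the first $j$ sets contain at most $2^j-1$ elements in total. This is trivial for $j=0$. Every positive integer below the least element of the next set lies in one of the first $j$ sets. So that least element, and hence the size of the next set, is at most $2^j$, which completes the induction. Therefore $H\le2^k-1$, a contradiction.\qed
\end{proof}

In S4, then, all the formulas $\mu_r$ split into two unknowable cases, but no fixed number of self-refuting cases suffices for all of them. Adding negative introspection brings that number down to three.

\section{Conclusion and future directions}
We asked how many unknowable cases are needed to express a formula. For one agent in a standard class, some finite number suffices exactly when the formula rules out omniscience, and then three do. In K, KD, and T, we characterized the formulas for which two suffice and showed that recognizing them is NEXPTIME-complete. We also found the exact bound for $n$ agents in K4, S4, KD45, and S5, and showed that the single agent bound for self-refuting cases is three in S5 and does not exist in T or S4.

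We leave three questions open. First, is $m_G(\varphi)\le k$ decidable in S5 with $n$ agents when $2\le k\le n$? The proof of Theorem~\ref{characterization} replaces successors independently of each other, which is not possible there. Second, what is the largest finite value of $m_G$ in K with $n$ agents? Applying the proof of Theorem~\ref{three} to each agent gives the upper bound $3^n$. Finally, are the finite values of $\sr$ bounded in multi-agent S5?

\begin{thebibliography}{99}
\bibitem{babai}
Babai, L., Fortnow, L., Lund, C.: Non-deterministic exponential time has two-prover interactive protocols. Computational Complexity \textbf{1}, 3--40 (1991)

\bibitem{blackburn}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{blaszczyk}
B{\l}aszczyk, A., Kim, D.Y.: A topological version of a combinatorial theorem of Kat\v{e}tov. Comment. Math. Univ. Carolinae \textbf{29}(4), 657--663 (1988)

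\bibitem{brandt}
Brandt, S., Chang, Y.-J., Greb\'ik, J., Grunau, C., Rozho\v{n}, V., Vidny\'anszky, Z.: On homomorphism graphs. arXiv:2111.03683 (2021)

\bibitem{goldberg}
Goldberg, A.V., Plotkin, S.A., Shannon, G.E.: Parallel symmetry-breaking in sparse graphs. SIAM J. Discrete Math. \textbf{1}(4), 434--446 (1988)

\bibitem{hella}
Hella, L., J\"arvisalo, M., Kuusisto, A., Laurinharju, J., Lempi\"ainen, T., Luosto, K., Suomela, J., Virtema, J.: Weak models of distributed computing, with connections to modal logic. Distributed Computing \textbf{28}(1), 31--53 (2015)

\bibitem{holliday}
Holliday, W.H., Icard, T.F.: Moorean phenomena in epistemic logic. In: Advances in Modal Logic, vol.~8, pp. 178--199. College Publications (2010)

\bibitem{hughes}
Hughes, G.E.: Every world can see a reflexive world. Studia Logica \textbf{49}(2), 175--181 (1990)

\bibitem{katetov}
Kat\v{e}tov, M.: A theorem on mappings. Comment. Math. Univ. Carolinae \textbf{8}, 431--433 (1967)

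\bibitem{ladner}
Ladner, R.E.: The computational complexity of provability in systems of modal propositional logic. SIAM J. Comput. \textbf{6}(3), 467--480 (1977)

\bibitem{marks}
Marks, A.S.: A determinacy approach to Borel combinatorics. J. Amer. Math. Soc. \textbf{29}(2), 579--600 (2016)

\bibitem{naor}
Naor, M., Stockmeyer, L.: What can be computed locally? SIAM J. Comput. \textbf{24}(6), 1259--1277 (1995)

\bibitem{pawlowski}
Pawlowski, P.: Unification for modal logic K is undecidable. A short note. arXiv:2612.01898 (2026)

\bibitem{pratt}
Pratt, V.R.: Models of program logics. In: 20th Annual Symposium on Foundations of Computer Science, pp. 115--122. IEEE (1979)

\bibitem{yamada}
Yamada, E.: The sources of unknowability and self-refutation in epistemic and dynamic epistemic logic. arXiv:2609.21317 (2026)

\bibitem{yamadaeventual}
Yamada, E.: Eventual and strong eventual notions in public announcements. arXiv:2609.24006 (2026)

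\bibitem{yamadaoperators}
Yamada, E.: Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization. arXiv:2611.11911 (2026)
\end{thebibliography}

\end{document}
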